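\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lm}{Lemma}[section]
\newtheorem{df}{Definition}[section]
\newtheorem{ex}{Example}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\HH{{\mathbb H}}
\def\V{{\mathbb V}}
\def\M{{\mathcal M}}
\def\K{{\mathcal K}}
\def\A{{\mathcal A}}
\def\E{{\mathbf E}}
\def\P{{\mathbf P}}
\def\SP{{\mathsf P}}
\def\1{{\mathbf 1}}
\def\eps{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{Shape stability for a storage model: the critical case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Items arrive in independent Poisson streams at neighborhoods $S_i\subset\{1,\dots,n\}$, and each item is stored at a node of its neighborhood. Menshikov, Sisko and Vachkovskaia proved that Join the Shortest Queue (JSQ) makes the shape of the loads positive recurrent if the system is connected and the rates can be balanced using every admissible route. We assume only that the rates can be balanced, which is necessary for recurrence. The nodes then split into $r$ blocks, and we prove a local limit theorem for the shape under JSQ, with decay $t^{-(r-1)/2}$. The shape is positive recurrent for $r=1$, null recurrent for $r=2,3$, and transient for $r\ge4$. If such a system has $k$ connected components, then some policy, not necessarily local, makes the shape recurrent exactly when $k\le2$, or $k=3$ and $r\le4$. This solves the open problem of these authors for general policies. For local policies we give a partial answer.
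\end{abstract}

\section{Description of the model}

We study the storage model of Menshikov, Sisko and Vachkovskaia~\cite{MSV}. There are $n\ge2$ nodes, covered by non-empty neighborhoods $S_1,\dots,S_K$. Neighborhood $S_i$ receives a Poisson stream of items of rate $\lambda_i>0$; the streams are independent and $\sum_i\lambda_i=1$. A routing policy places each item, permanently, at a node of its neighborhood. If $X_v(t)$ is the load of node $v$ at time $t$, the \emph{shape} of the system is the vector $\tilde X(t)$ with coordinates
\[
\tilde X_v(t)=X_v(t)-\frac1n\sum_{u=1}^nX_u(t).
\]
Let $\mathcal G$ be the graph in which two nodes are adjacent when they share a neighborhood, and let $k$ be the number of its connected components.

The shape can be recurrent only if the streams can be split so that every node is fed at rate $1/n$. The main result of~\cite{MSV}, Theorem~3.1 there, assumes in addition that $k=1$ and that some such splitting uses every admissible route. It states that under JSQ, and under a perturbed equilibrium policy, the shape is positive recurrent and its return time has an exponential moment. In the \emph{critical case}, where a splitting exists but some routes must stay unused, positive recurrence is impossible. The authors left open when a recurrent policy, or a local one, exists in this case.

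The closest later work we know is by MacPhee, Menshikov and Vachkovskaia~\cite{MMV}. In a model with service they prove recurrence in shape inside each ``bonded'' cluster of nodes, but their theorem does not cover the relative motion of such clusters. Work on graphical balanced allocation~\cite{PTW,BF,O} gives quantitative bounds on load differences, for instance on connected regular graphs, which are not critical. The blocks that we use go back to Dulmage and Mendelsohn~\cite{DM}. In heavy traffic theory they describe the cone onto which a queueing system collapses when resource pooling is incomplete~\cite{HM,VM}, and we borrow from that theory the use of the distance to the cone as a Lyapunov function. A classification similar to ours for JSQ was obtained by Popov~\cite{Po} for a different model, Jackson networks with balanced nodes.

Here we remove both additional assumptions from the theorem of~\cite{MSV} and find the asymptotics of all transition probabilities of the shape. We also determine all parameters for which a recurrent policy exists. Section~\ref{s:not} defines the blocks and the policies, and Section~\ref{s:res} contains the results. After some preliminaries in Section~\ref{s:pre}, we treat JSQ and the perturbed equilibrium policy in Section~\ref{s:jsq}, and general policies in Section~\ref{s:gen}.

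\section{Notations and definitions}\label{s:not}

Let $\HH=\{x\in\R^n:\sum_vx_v=0\}$, with the Euclidean norm. Put $\tilde e_v=e_v-\frac1n\1$, where $e_v$ is a coordinate vector and $\1=(1,\dots,1)$. The shape lives on the lattice $\M\subset\HH$ generated by the $\tilde e_v$.

\begin{df}
A \emph{routing policy} assigns to each $x\in\M$ and each $i$ a probability vector $P^{(i)}(x)$ on $S_i$. It is used to place an item that arrives at $S_i$ when the shape is $x$. The policy is \emph{local} if $P^{(i)}(x)$ depends only on the differences $x_u-x_v$ with $u,v\in S_i$.
\end{df}

Balanced splittings of the streams are the non-negative solutions of
\begin{equation}\label{lin}
\sum_{v\in S_i}\alpha_{iv}=\lambda_i\quad(i=1,\dots,K),\qquad
\sum_{i:\,v\in S_i}\alpha_{iv}=\frac1n\quad(v=1,\dots,n).
\end{equation}
Suppose that there is one. By averaging solutions we obtain a non-negative solution $\alpha$ whose support contains that of every other. Fix it, and let $S_i^0=\{v\in S_i:\alpha_{iv}>0\}$.

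\begin{df}
Write $u\to v$ if $u\in S_i^0$ and $v\in S_i$ for some $i$. The \emph{blocks} are the strongly connected components of this directed graph. Their number is denoted by $r$, and $d=r-1$.
\end{df}

\begin{rmk}
Summing~\eqref{lin} over a set $A$ of nodes gives $\sum_{i:S_i\subset A}\lambda_i\le|A|/n$, with equality exactly when no arrow leaves $A$. So two nodes are in different blocks if and only if they are separated by a set for which equality holds. Always $r\ge k$, and $r=k$ if and only if~\eqref{lin} has a positive solution (see Lemma~\ref{l:cone}(a)). Thus the hypotheses of~\cite[Theorem~3.1]{MSV} say that $r=1$.
\end{rmk}

Let $\V$ consist of the vectors in $\HH$ that are constant on each block, and $\V_0$ of those constant on each component of $\mathcal G$. Their dimensions are $d$ and $k-1$. Define the cone
\[
\K=\{x\in\HH:\ x_u\le x_v\text{ whenever }u\to v\}\subset\V .
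\]

\begin{df}
\emph{JSQ} sends an item arriving at $S_i$ to the first least loaded node of $S_i$. Let $\eps>0$ be smaller than all positive $\alpha_{iv}$. The \emph{$\eps$-perturbed equilibrium routing policy ($\eps$-PERP)} splits stream $i$ according to the rates $\alpha_{iv}$, except that rate $\eps$ is moved from the last most loaded node of $S_i^0$ to the first least loaded node of $S_i$.
\end{df}

Both policies are local. When $\alpha$ is positive, $\eps$-PERP is the policy $\eps$-PSERP of~\cite{MSV}.

Let $\tilde X^e(m)$ be the shape after $m$ arrivals, let $\tau=\inf\{m>0:\tilde X^e(m)=0\}$, and let $\P_x$ be the law of the process started from the shape $x$. As in~\cite{MSV}, the shape is \emph{transient} if $\P_0(\tau=\infty)>0$, \emph{recurrent} if $\P_x(\tau<\infty)=1$ for all $x$, and \emph{positive recurrent} if $\E_x\tau<\infty$ for all $x$. It is \emph{null recurrent} if it is recurrent but not positive recurrent.

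\section{Recurrence/transience classification}\label{s:res}

\begin{theo}\label{t:jsq}
Suppose that~\eqref{lin} has a non-negative solution and that the policy is JSQ or $\eps$-PERP.
\begin{itemize}
\item[(i)] The shape has an invariant measure $\mu$ with $\mu(0)>0$ such that, for all $x,x'\in\M$,
\[
\lim_{t\to\infty}t^{(r-1)/2}\,\P_x\bigl(\tilde X(t)=x'\bigr)=\mu(x').
\]
\item[(ii)] If $r=1$, the shape is positive recurrent, and $\E_xe^{c\tau}<\infty$ for some $c>0$ and all $x$. If $r=2$ or $r=3$, it is null recurrent, and as $m\to\infty$
\[
\P_0(\tau>m)\sim\frac1{\pi\mu(0)\sqrt m}\quad(r=2),\qquad
\P_0(\tau>m)\sim\frac1{\mu(0)\log m}\quad(r=3).
\]
If $r\ge4$, it is transient.
\item[(iii)] Let $r\ge2$ and fix the initial shape. As $N\to\infty$, the process $N^{-1/2}\tilde X(N\,\cdot)$ converges in law to Brownian motion in $\V$ with covariance $\frac1nI$, started at $0$ and normally reflected in $\K$. In particular, $n|\tilde X(t)|^2/t$ converges in law to $\chi^2_{r-1}$.
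\end{itemize}
\end{theo}

The case $r=1$ of (ii) is~\cite[Theorem~3.1(i)]{MSV}. If~\eqref{lin} has no non-negative solution, every policy is transient~\cite[Corollary~3.1]{MSV}. So JSQ is now classified for all parameters.

The next theorem solves the open problem of~\cite[Section~3]{MSV} for policies that need not be local.

\begin{theo}\label{t:gen}
A routing policy with recurrent shape exists if and only if~\eqref{lin} has a non-negative solution and
\[
k\le2,\qquad\text{or}\qquad k=3\ \text{ and }\ r\le4 .
\]
For all other parameters the shape is transient under every policy.
\end{theo}

In particular, for connected systems the necessary condition of~\cite[Theorem~3.2]{MSV} is sufficient. For local policies the answer is different, as the case $k=3$, $r=4$ shows.

\begin{theo}\label{t:loc}
Suppose that~\eqref{lin} has a non-negative solution. A local policy with recurrent shape exists if $r\le3$, and also if some neighborhood contains all the nodes. If $k\ge3$ and $r\ge4$, the shape is transient under every local policy.
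\end{theo}

\begin{ex}
Let $n=3$ and let the neighborhoods be the three pairs. Under JSQ the shape is positive recurrent, null recurrent or transient according as $\max_i\lambda_i$ is less than, equal to or greater than $2/3$.
\end{ex}

\begin{ex}
Let $n\ge4$, $S_1=\{1,\dots,n\}$, $S_i=\{i\}$ for $2\le i\le n$, and $\lambda_i=1/n$. Then $r=n$, so JSQ is transient, while another local policy is recurrent. This happens although JSQ minimizes the expectation of $|\tilde X|^2$ after one step~\cite[Theorem~3.1(ii)]{MSV}.
\end{ex}

We do not settle the existence of a \emph{local} recurrent policy when $k\le2$, $r\ge4$ and no neighborhood contains all the nodes.

\section{Proofs}

From now on~\eqref{lin} has a non-negative solution. The letters $c,C$ denote positive constants that may change from line to line.

\subsection{Preliminaries}\label{s:pre}

We use the following two known results, along with standard tools that are named where they occur.

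\begin{theo}[{\cite[Theorem~2.2.1]{FMM}}]\label{t:foster}
An irreducible countable Markov chain is recurrent if some function tending to $+\infty$ has non-positive drift outside a finite set.
\end{theo}

\begin{theo}[\cite{T}]\label{t:tanaka}
Let $\K$ be a closed convex set with non-empty interior in a Euclidean space, and let $w$ be a continuous path with $w(0)\in\K$. There is a unique continuous path $Z=w+A$ in $\K$ such that $A(0)=0$, $A$ has locally bounded variation, and $\ip{\zeta-Z}{dA}\ge0$ for every continuous path $\zeta$ in $\K$. The map $w\mapsto Z$ is continuous for locally uniform convergence.
\end{theo}

When $w$ is a Brownian motion, $Z$ is normally reflected Brownian motion.

Under any policy the generator of the shape is
\[
Lf(x)=\sum_v\Bigl(\frac1n+b_v(x)\Bigr)\bigl(f(x+\tilde e_v)-f(x)\bigr),\qquad
b_v(x)=\sum_{i:\,v\in S_i}\lambda_iP^{(i)}_v(x)-\frac1n .
\]
The total rate is $1$, so $Lf$ is also the drift of $f$ for the chain $\tilde X^e$. The possible values of $b(x)$ form a polytope $D\subset\HH$ containing $0$, and every function $b:\M\to D$ comes from a policy. Let $\Pi:\HH\to\V$ be the orthogonal projection, that is, averaging over blocks. We always write
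\[
y=\Pi x,\qquad \beta=\Pi b,\qquad \rho=\rho(x)=\dist(x,\K).
\]
Both $|x-y|$ and $\dist(y,\K)$ are at most $\rho$. Let $\K^*=\{b\in\HH:\ip xb\ge0\text{ for all }x\in\K\}$. The interior of $\K$ is always taken in $\V$.

\begin{lm}\label{l:cone}
\begin{itemize}
\item[(a)] Each $S_i^0$ is the intersection of $S_i$ with a block. The cone $\K$ has an interior point $\xi$ with $\xi_u<\xi_v$ for all $i$, $u\in S_i^0$, $v\in S_i\setminus S_i^0$. Also, $\K\cap(-\K)=\V_0$.
\item[(b)] The function $\Phi(x)=-\min_{b\in D}\ip xb$ satisfies $c\rho\le\Phi\le C\rho$ on $\HH$.
\item[(c)] We have $D\subset\K^*\subset\V_0^\perp$. For each interior point $\xi$ of $\K$, $\ip\xi\beta\asymp|\beta|$ uniformly in $b\in D$. There is $\kappa\in(0,\frac1{4n})$ such that $D$ contains every $b\in\K^*$ with $|b|\le2\kappa$.
\end{itemize}
\end{lm}

\begin{proof}
(a) Clearly $S_i^0$ lies in one block. If $v\in S_i$ lies in that block and $u\in S_i^0\setminus\{v\}$, then the arrow $u\to v$ belongs to a directed cycle. Move a small rate along each arrow of this cycle, within the stream that defines the arrow. This gives a non-negative solution that uses the route $(i,v)$, so $v\in S_i^0$. The arrows between distinct blocks form an acyclic graph. Numbering the blocks increasingly along arrows and subtracting the mean gives $\xi$. Finally, $x\in\K\cap(-\K)$ means that $x$ is constant on every $S_i$.

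(b) By~\eqref{lin},
\[
\Phi(x)=-\sum_i\lambda_i\min_{S_i}x=\sum_i\sum_{u\in S_i^0}\alpha_{iu}\bigl(x_u-\min_{S_i}x\bigr)\asymp\max_{u\to v}(x_u-x_v)^+ .
\]
By Hoffman's bound~\cite{H}, the largest violation of a fixed solvable system of linear inequalities is comparable to the distance to its solution set.

(c) By (b), $\K$ is the dual cone of $D$. Hence the cone generated by $D$ is $\K^*$, and since $D$ is a polytope containing $0$, they coincide near $0$. Moreover, $\ip{\xi'}\beta\ge0$ for all $\xi'$ in a ball of $\V$ around $\xi$, which gives $\ip\xi\beta\ge c|\beta|$.
\end{proof}

Let $\Delta$ be the Laplacian of $\HH$ and $\A f=\frac1{2n}\Delta f+\ip{\nabla f}b$. Let $\nabla'$ be the component of the gradient orthogonal to $\V_0$, and $|\cdot|_*$ the supremum over the unit ball around $x$.

\begin{lm}\label{l:taylor}
For smooth $f$, $Lf=\A f+O(|b|\,|\nabla^2f|+|\nabla^3f|_*)$. If $f$ depends only on $y$, then $\ip{\nabla f}b=\ip{\nabla f}\beta$ and
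\begin{equation}\label{taylor}
Lf=\A f+O\bigl(|\beta|\,|\nabla\nabla'f|+|\nabla^3f|_*\bigr).
\end{equation}
\end{lm}

\begin{proof}
We have $\sum_v\tilde e_v=0$, $\sum_vb_v\tilde e_v=b$, and $\sum_v\tilde e_v\otimes\tilde e_v=I$ on $\HH$. So Taylor's formula gives
\[
Lf-\A f=\tfrac12\sum_vb_v\nabla^2f(\tilde e_v,\tilde e_v)+O(|\nabla^3f|_*).
\]
If $f$ depends only on $y$, the factor multiplying $b_v$ is constant on blocks, so $b$ can be replaced by $\beta$. The projection of $\tilde e_v$ on $\V_0$ depends only on the component of $v$, and $\beta$ sums to zero on each component. Thus the $\V_0\times\V_0$ part of the Hessian contributes nothing.
\end{proof}

\subsection{Proof of Theorem~\ref{t:jsq}}\label{s:jsq}

In this section the policy is JSQ or $\eps$-PERP, $\SP_t$ is the semigroup of the shape, and $p_t(x,x')$ are its transition probabilities. We first show that the shape stays near $\K$ and identify its scaling limit. We then test its law against Gaussians of every width. This gives the order $t^{-d/2}$, and a uniqueness lemma for invariant measures gives the limit.

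The first least loaded node of the whole system always has a positive arrival rate. Filling such nodes one after another shows that $0$ is accessible from every shape, and from itself in $n$ steps.

\begin{lm}\label{l:drift}
We have $\ip xb\le0$ and $|\ip y\beta|\le C\rho|\beta|$. For some $a>0$ the function $W=e^{a\rho}$ satisfies $LW\le C-cW$. Consequently
\begin{equation}\label{Wbound}
\SP_tW\le W+C,\qquad
\P_x\Bigl(\sup_{s\le t}\rho(\tilde X(s))\ge u\Bigr)\le(W(x)+Ct)e^{-au}.
\end{equation}
\end{lm}

\begin{proof}
For JSQ, $\ip xb=-\Phi$. For $\eps$-PERP,
\[
-\Phi\le\ip xb=-\eps\sum_i\Bigl(\max_{S_i^0}x-\min_{S_i}x\Bigr)\le-\eps\Phi.
\]
In both cases $-C\rho\le\ip xb\le-c\rho$, and so $|\ip y\beta|=|\ip yb|\le C\rho$. Since $\beta$ takes finitely many values, this improves to $C\rho|\beta|$.

Let $\zeta$ be the point of $\K$ nearest to $x$. Then $\rho(x+\tilde e_v)\le|x+\tilde e_v-\zeta|$ and $\ip\zeta b\ge0$, so $L(\rho^2)\le2\ip{x-\zeta}b+1\le1-c\rho$. Hence $L\rho\le L(\rho^2)/(2\rho)\le-c$ for large $\rho$. The jumps of $\rho$ are at most $1$, so $LW\le W(aL\rho+a^2)$ for $a\le1$, and we take $a$ small. Dynkin's formula and the maximal inequality for the supermartingale $W(\tilde X(s))+C(t-s)$ give~\eqref{Wbound}.
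\end{proof}

If $r=1$, then $\rho=|x|$. Lemma~\ref{l:drift} then gives a geometric drift towards a finite set, from which $0$ is accessible, so $\E_xe^{c\tau}<\infty$, as in~\cite{MSV}. The chain $\tilde X^e$ has a single closed class, which is positive recurrent with period $n$, and (i) is the ergodic theorem in continuous time. In the rest of this section $d\ge1$, and $\xi$ is the vector of Lemma~\ref{l:cone}(a).

\begin{lm}\label{l:inv}
Let the initial shapes $x_N$ satisfy $x_N/\sqrt N\to y_0\in\K$ and $\sup_N\rho(x_N)<\infty$. Then $N^{-1/2}\tilde X(N\,\cdot)$ converges in law to the normal reflection $Z$ in $\K$ of $y_0+n^{-1/2}B$, where $B$ is a standard Brownian motion in $\V$.
\end{lm}

\begin{proof}
Fix a time interval $[0,t_0]$, and let $\operatorname{Var}$ denote total variation on it. By~\eqref{Wbound}, $\rho_N=N^{-1/2}\sup_{s\le Nt_0}\rho(\tilde X(s))\to0$ in probability. So it suffices to consider
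\[
Y^N(t)=N^{-1/2}\Pi\tilde X(Nt)=M^N(t)+A^N(t),\qquad A^N(t)=N^{-1/2}\int_0^{Nt}\beta(\tilde X(s))\,ds,
\]
where $M^N$ is a martingale. Since $L|x|^2\le1$, $\E|Y^N(t_0)|^2$ is bounded. By Lemma~\ref{l:cone}(c), $\operatorname{Var}A^N\le C\ip\xi{A^N(t_0)}$, so $\E\operatorname{Var}A^N$ is bounded.

As in Lemma~\ref{l:taylor}, the predictable covariation of $M^N$ is $\frac tnI+O(N^{-1/2}\operatorname{Var}A^N)$, and its jumps are at most $N^{-1/2}$. By the martingale functional central limit theorem, $M^N$ converges in law to $M=y_0+n^{-1/2}B$. By Skorokhod's representation we may assume uniform convergence almost surely. Write $Z=M+A$.

Lemmas~\ref{l:cone}(c) and~\ref{l:drift} give $\ip{Y^N-Z}{dA^N}\le\ip{Y^N}{dA^N}\le C\rho_N|dA^N|$. Since $dA$ points along an inward normal at $Z$ and $\dist(Y^N,\K)\le\rho_N$, also $\ip{Z-Y^N}{dA}\le\rho_N|dA|$. Therefore, for $t\le t_0$,
\begin{align*}
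|A^N(t)-A(t)|^2&=2\int_0^t\ip{(Y^N-Z)-(M^N-M)}{dA^N-dA}\\
&\le C\bigl(\rho_N+\sup|M^N-M|\bigr)\bigl(\operatorname{Var}A^N+\operatorname{Var}A\bigr),
\end{align*}
which tends to $0$ in probability.
\end{proof}

For $T\ge1$ and a measure $\nu$ on $\M$, define
\[
g_T(x)=T^{-d/2}\exp\Bigl(-\frac{n|y|^2}{2T}\Bigr),\qquad \|\nu\|_T=\sup_{T'\ge T}\nu(Wg_{T'}).
\]
Call $\nu$ \emph{tame} if $\sup_{s\ge0}\|\nu\SP_s\|_1<\infty$. Point masses are tame by~\eqref{Wbound}. The set $E_{A,T}=\{x\in\M:|y|\le A\sqrt T,\ \rho\le A\}$ is finite, and
\begin{equation}\label{tight}
g_T\le C\bigl(e^{-nA^2/4}+e^{-aA}\bigr)Wg_{2T}\quad\text{outside }E_{A,T}.
\end{equation}

\begin{lm}\label{l:gauss}
There are $T_0$ and $C$ such that, for all tame $\nu$, $t\ge0$ and $T\ge T_0$,
\[
\nu\SP_t(Wg_T)\le C\|\nu\|_{T+t},\qquad
|\nu\SP_t(g_T)-\nu(g_{T+t})|\le CT^{-1/4}\|\nu\|_{T+t}.
\]
\end{lm}

\begin{proof}
We have $\partial_Tg_T=\frac1{2n}\Delta g_T$, $\nabla g_T=-nT^{-1}yg_T$ and $|\nabla^jg_T|_*\le CT^{-j/2}g_{2T}$ for $j\le3$. By~\eqref{taylor} and Lemma~\ref{l:drift},
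\begin{equation}\label{g1}
|(L-\partial_T)g_T|\le C\bigl(T^{-1}(1+\rho)|\beta|+T^{-3/2}\bigr)g_{2T}.
\end{equation}
We remove the term with $|\beta|$ by a correction. The product rule and~\eqref{g1} give
\[
(L-\partial_T)\bigl(T^{-3/4}\ip\xi yg_{2T}\bigr)=T^{-3/4}\ip\xi\beta g_{2T}+O(T^{-5/4}Wg_{8T}).
\]
Now $\ip\xi\beta\ge c|\beta|$ and $1+\rho\le T^{1/4}+CT^{-1/4}W$. So for a large constant $C'$ the functions $g_T^\pm=g_T\pm C'T^{-3/4}\ip\xi yg_{2T}$ satisfy
\[
\pm(L-\partial_T)g_T^\pm\ge-CT^{-5/4}Wg_{8T},\qquad |g_T^\pm-g_T|\le CT^{-1/4}g_{8T}.
\]
Put $T(s)=T+t-s$. Dynkin's formula for $g^\pm_{T(s)}(\tilde X(s))$ yields
\begin{equation}\label{g2}
\begin{split}
|\SP_tg_T-g_{T+t}|\le{}& CT^{-1/4}\bigl(\SP_tg_{8T}+g_{8(T+t)}\bigr)\\
&+C\int_0^tT(s)^{-5/4}\,\SP_s(Wg_{8T(s)})\,ds.
\end{split}
\end{equation}
The product rule also gives $(L-\partial_T)(Wg_T)\le-cWg_T+Cg_T+CT^{-1/2}Wg_{2T}$, whence
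\begin{equation}\label{g3}
\SP_t(Wg_T)\le e^{-ct}Wg_{T+t}+C\int_0^te^{-c(t-s)}\,\SP_s\bigl(g_{T(s)}+T^{-1/2}Wg_{2T(s)}\bigr)ds.
\end{equation}

Fix $T_*\ge T_0$. Let $M_*$ be the supremum of $\nu\SP_t(Wg_T)$ over the region
\[
\{(t,T):\ t\ge0,\ T\ge T_0,\ t+T\ge T_*\}.
\]
It is finite because $\nu$ is tame. If $(t,T)$ is in this region, then so is $(s,jT(s))$ for $0\le s\le t$ and $j\ge1$. Hence~\eqref{g2} gives, throughout the region,
\[
|\nu\SP_t(g_T)-\nu(g_{T+t})|\le CT^{-1/4}M_* .
\]
Inserting this in~\eqref{g3} we get $M_*\le C\|\nu\|_{T_*}+CT_0^{-1/4}M_*$, with $C$ independent of $T_0$. For large $T_0$ this gives $M_*\le C\|\nu\|_{T_*}$. Take $T_*=T+t$.
\end{proof}

Choose $\delta>0$ so that the strict inequalities of Lemma~\ref{l:cone}(a) hold for all points of $\HH$ within distance $2\delta$ of $\xi$. Let
\[
\mathcal B_T=\{x'\in\M\cap\V:\ |x'-\sqrt T\xi|\le\delta\sqrt T\}\subset\K .
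\]
Since $\M\cap\V$ is a lattice of rank $d$, $|\mathcal B_T|\ge cT^{d/2}$ for large $T$.

\begin{lm}\label{l:lower}
For each $A$ there is $c_A>0$ such that $p_T(x,x')\ge c_AT^{-d/2}$ for all large $T$, all $x\in E_{A,T}$ and all $x'\in\mathcal B_T$.
\end{lm}

\begin{proof}
Consider the \emph{decoupled} system, in which each $S_i$ is replaced by $S_i^0$. Its blocks evolve independently. Block $B$ receives items at rate $|B|/n$ and is, up to a time change, a system with $r=1$ (or a single node). The decoupled and the original system have the same transition rates within distance $2\delta\sqrt T$ of $\sqrt T\xi$.

Fix $A'$ and let $t$ be large. Start the decoupled system from $x''$, where $|x''-x'|\le\sqrt t$ and $\rho(x'')\le A'$. Write $x'-x''=\sum_vz_v\tilde e_v$ with $z\in\Z^n$ and $|z|\le C\sqrt t$. For an integer $j$ with $|j-t/n|\le\sqrt t$, consider the event that each block $B$ receives exactly $\sum_{v\in B}(z_v+j)$ items in $[0,t]$. These events are disjoint, and each has probability at least $ct^{-r/2}$. Given one of them, the arrival times in each block are uniform and independent of the successive shapes of the blocks. Hence the following two events are conditionally independent.
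\begin{itemize}
\item Each block has equal loads at time $t$, so that $\tilde X(t)=x'$. This has conditional probability at least $c$, by the convergence theorem for periodic positive recurrent chains. Indeed, the initial shapes of the blocks lie in a finite set, and the numbers of steps are large and in the correct residue classes.
\item For all $B$ and $s\le t$, the number of arrivals to $B$ by time $s$ is within $C\sqrt t$ of $|B|s/n$. For a suitable $C$ this has conditional probability at least $1/2$, by the Dvoretzky--Kiefer--Wolfowitz inequality.
\end{itemize}
By~\eqref{Wbound} applied to each block, $|\tilde X-\Pi\tilde X|\le\sqrt t$ on $[0,t]$ except with probability $O(te^{-c\sqrt t})$. Sum over $j$. With probability at least $ct^{-d/2}$ the path ends at $x'$ and stays within $C_1\sqrt t$ of $x'$, where $C_1$ does not depend on $A'$. Choose $\theta\in(0,1)$ with $C_1\sqrt\theta\le\delta$ and put $t=\theta T$. Then $p_{\theta T}(x'',x')\ge cT^{-d/2}$ for the original system.

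It remains to reach such an $x''$ at time $(1-\theta)T$. A segment in $\K$ is its own reflection. So, by Theorem~\ref{t:tanaka} and the full support of Wiener measure, $Z(1-\theta)$ charges every ball centered in $\K$, for every starting point. By Lemma~\ref{l:inv} and compactness,
\[
\P_x\bigl(|\tilde X((1-\theta)T)-x'|\le\sqrt{\theta T}\bigr)\ge2c'>0
\]
for large $T$, uniformly in $x\in E_{A,T}$ and $x'\in\mathcal B_T$. By~\eqref{Wbound} we can choose $A'$ so that $\rho>A'$ at that time with probability at most $c'$.
\end{proof}

\begin{lm}\label{l:uniq}
There is at most one tame invariant measure $\mu$ such that $\mu(g_T)\to1$ as $T\to\infty$.
\end{lm}

\begin{proof}
Let $\mu,\mu'$ be two such measures and $\nu=(\mu-\mu')^+$. Then $\nu\SP_t\ge\nu$, so $\nu\SP_t$ increases to an invariant measure $\mu_1\le\mu$. The measure $\mu_2=\mu_1-\mu+\mu'$ is invariant too, $0\le\mu_2\le\mu'$, and $\mu_1\wedge\mu_2=\mu_1-\nu$. All these measures are tame. Lemma~\ref{l:gauss} gives
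\[
\limsup_{T'\to\infty}|\mu_1(g_T)-\nu(g_{T'})|\le CT^{-1/4}.
\]
Hence $\nu(g_T)$, $\mu_1(g_T)$ and $\mu_2(g_T)$ have a common limit $\vartheta$, and $(\mu_1\wedge\mu_2)(g_T)\to0$.

Suppose that $\vartheta>0$. By~\eqref{tight} there is $A$ such that $\mu_j(E_{A,T})\ge\frac12\vartheta T^{d/2}$ for $j=1,2$ and large $T$. Invariance and Lemma~\ref{l:lower} give $\mu_j(x')\ge\frac12\vartheta c_A$ on $\mathcal B_T$. Then $(\mu_1\wedge\mu_2)(g_T)\ge c$, a contradiction.

So $\vartheta=0$. Integrating~\eqref{g3} against $\mu_1$ and letting $t\to\infty$, we see that $\|\mu_1\|_T\to0$ as $T\to\infty$. By Lemma~\ref{l:gauss}, $\mu_1(Wg_{T_0})\le C\|\mu_1\|_{T_0+t}\to0$. Thus $\mu_1=0$ and $\mu\le\mu'$. By symmetry, $\mu=\mu'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:jsq}]
(i) Fix $x$ and let $\mu^t=t^{d/2}p_t(x,\cdot)$. Lemma~\ref{l:gauss}, applied to the point mass at $x$, gives for $T\ge T_0$
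\[
\mu^t(Wg_T)\le CW(x),\qquad|\mu^t(g_T)-t^{d/2}g_{T+t}(x)|\le CW(x)T^{-1/4}.
\]
So the family $\mu^t$ is pointwise bounded. Let $\mu$ be a limit point as $t\to\infty$. Fatou's lemma gives $\|\mu\|_{T_0}<\infty$, hence $\|\mu\|_1<\infty$. By~\eqref{tight} we can pass to the limit in $\mu^t(g_T)$, so $\mu(g_T)=1+O(T^{-1/4})$.

Write $p_t(x,x')=\sum_me^{-t}\frac{t^m}{m!}\P_x(\tilde X^e(m)=x')$. Differentiation in $t$ multiplies the $m$-th term by $m/t-1$. Splitting the sum at $|m-t|=t^{2/3}$, we get
\[
|\partial_tp_t(x,x')|\le t^{-1/3}p_t(x,x')+Ce^{-ct^{1/3}}.
\]
The forward equation involves only finite sums, so $\mu L=0$. Thus $\mu$ is invariant for $\tilde X^e$, and hence for $\SP_t$. By Lemma~\ref{l:uniq}, $\mu$ depends neither on the subsequence nor on $x$. Since $\mu\ne0$ and $0$ is accessible from every shape, $\mu(0)>0$.

(ii) For $d\ge3$ we have $\int_0^\infty p_t(0,0)\,dt<\infty$, so the shape is transient. For $d=1,2$ the integral diverges, so $\P_0(\tau<\infty)=1$. For $x\neq0$,
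\[
\int_0^tp_s(x,0)\,ds\le\P_x(\tau<\infty)\int_0^tp_s(0,0)\,ds,
\]
and the ratio of the two integrals tends to $1$ by (i). This proves recurrence. The renewal equation reads
\[
\sum_{m\ge0}\P_0(\tau>m)(1+\theta)^{-m}=\Bigl(\theta\int_0^\infty e^{-\theta t}p_t(0,0)\,dt\Bigr)^{-1}.
\]
As $\theta\downarrow0$, the integral is asymptotic to $\mu(0)\sqrt{\pi/\theta}$ if $d=1$, and to $\mu(0)\log(1/\theta)$ if $d=2$. Karamata's Tauberian theorem for monotone coefficients gives the stated tails, and so $\E_0\tau=\infty$.

(iii) Apply Lemma~\ref{l:inv} with $y_0=0$. Taking $\zeta=0$ and $\zeta=2Z$ in Theorem~\ref{t:tanaka} shows that $\ip Z{dA}=0$. By It\^o's formula, $n|Z|^2$ is then a squared Bessel process of dimension $d$ started at $0$. Its law at time $1$ is $\chi^2_d$.
\end{proof}

\subsection{Proofs of Theorems~\ref{t:gen} and~\ref{t:loc}}\label{s:gen}

We construct three Lyapunov functions. The first is a radial function with an angular correction, a familiar device for non-homogeneous random walks (see~\cite{MPW}). The policies in the next two lemmas have $|b|\le2\kappa$. So every node has rate at least $\frac1{2n}$, and the chain is irreducible.

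\begin{lm}\label{l:k2}
If $k\le2$ and $n\ge4$, there is a policy with recurrent shape.
\end{lm}

\begin{proof}
Write $x=w+z$ with $z\in\V_0$ and $w\in\V_0^\perp$, the complement being taken in $\HH$. Since $\K\cap(-\K)=\V_0$, the cone $\K^*$ spans $\V_0^\perp$. So there is a non-empty open subset $\Omega$ of the unit sphere of $\V_0^\perp$ with $-\kappa\Omega\subset D$. For small $\eta>0$ let
\[
\Gamma=\{x:\ w/|w|\in\Omega,\ |z|<\eta|x|\}.
\]
Take $b=-\kappa w/|w|$ on $\Gamma$, and $b=0$ elsewhere.

As $\dim\V_0\le1$, the part of the unit sphere of $\HH$ inside $\Gamma$ has measure at least $c\eta$. It supports a smooth function $h$ with $0\le h\le C/\eta$ and mean $1$ over the sphere. Then $\|h\|_{L^n}\le C\eta^{1/n-1}$. Let $\psi$ be a smooth function on the sphere whose spherical Laplacian is $n(h-1)$. The sphere has dimension $n-2<n$, so the elliptic $L^n$ estimate and the Sobolev embedding give
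\[
\|\nabla\psi\|_\infty\le C\|h-1\|_{L^n}\le C\eta^{1/n-1}.
\]
Fix $\eta$ with $\eta(1+\|\nabla\psi\|_\infty)\le\frac12$, and let $f(x)=\log|x|+\psi(x/|x|)$.

Outside $\Gamma$ we have $\Delta f=(n-3-n)|x|^{-2}$, so $Lf=-\frac3{2n}|x|^{-2}+O(|x|^{-3})$. On $\Gamma$ we have $\ip{\nabla f}w=1-\ip{\nabla f}z\ge\frac12$, so $Lf\le-\frac\kappa2|x|^{-1}+O(|x|^{-2})$. Theorem~\ref{t:foster} applies.
\end{proof}

\begin{lm}\label{l:34}
If $k=3$ and $r=4$, there is a policy with recurrent shape.
\end{lm}

\begin{proof}
Here $\dim\V=3$, and $\K$ is the half-space $\V_0+\R_+\xi$ for a unit vector $\xi\perp\V_0$. So $\K^*=\V^\perp+\R_+\xi$. Put
\[
R=|y|,\qquad w=\ip\xi y,\qquad s=R+w,\qquad \ell=\sqrt{R(1+s)},
\]
\[
h=\int_0^s\frac{1-e^{-n\kappa u}}u\,du=\log(1+s)+O(1),\qquad G=\log R-\sqrt{\log R}.
\]
All estimates below are for large $R$. Let $\Gamma$ be the set where $R$ is large and $h\le\sqrt G$. We use the policy with drift
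\[
b=-\kappa\frac{x-y}{|x-y|}+\kappa\,\xi\,\1_\Gamma ,
\]
where the first term is $0$ if $x=y$.

We have $\partial_ws=s/R$, $|\nabla s|^2=2s/R$, $\Delta s=2/R$, and $|\nabla^js|\le CR^{1-j}$ for $j=2,3$. It follows that
\[
\frac1{2n}\Delta h=\frac\kappa Re^{-n\kappa s},\qquad \partial_wh=\frac{1-e^{-n\kappa s}}R,\qquad|\nabla\partial_wh|\le CR^{-3/2}.
\]
Also $|\nabla^jh|_*\le C\ell^{-j}$ for $j=1,2,3$, and $|\nabla h|\asymp1/\ell$ when $s\ge1$. Outside $\Gamma$ we have $s\ge ce^{\sqrt G}$, so $e^{-n\kappa s}\le R^{-3}$. On $\Gamma$ we have $w/R=-1+O(R^{-1/2})$. Thus~\eqref{taylor} gives
\begin{equation}\label{hG}
\begin{aligned}
Lh&=\frac\kappa R+O(R^{-3/2}),&\quad LG&=-\frac\kappa R\bigl(1+O(G^{-1/2})\bigr)&\quad&\text{on }\Gamma,\\
Lh&=O(\ell^{-3}),& LG&=O(R^{-2})&&\text{outside }\Gamma .
\end{aligned}
\end{equation}

Let $\Lambda(u)=\log\log u$ and
\[
F(h,G)=\begin{cases}\Lambda(h),&h\ge G,\\ \Lambda(G)-\Lambda'(G)(G-h)-G^{-3}(G-h)^2,&0\le h\le G.\end{cases}
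\]
Then $F\to\infty$ as $R\to\infty$. On $\{0\le h\le2G\}$ the function $F$ is $C^1$ and piecewise $C^2$, with bounded first and second derivatives, and $F_{hh}\le-2G^{-3}$. The jumps of $h$ and $G$ are $O(1/\ell)$ and $O(1/R)$. Taylor's formula in $(h,G)$ gives
\begin{equation}\label{LF}
LF\le F_hLh+F_GLG-cG^{-3}\sum_v\bigl(h(x+\tilde e_v)-h(x)\bigr)^2+\frac C{R\ell}.
\end{equation}
If $h\ge G+1$, the second and the last terms can be omitted.

Outside $\Gamma$ the sum in~\eqref{LF} is at least $c\ell^{-2}$, while $\ell^{-3}=o(G^{-3}\ell^{-2})$. If moreover $h<G+1$, then $\ell/R\le Ce^{-\frac12\sqrt{\log R}}=o(G^{-3})$, so the second and last terms are $o(G^{-3}\ell^{-2})$ too. Hence $LF\le-cG^{-3}\ell^{-2}$ outside $\Gamma$. On $\Gamma$,
\[
F_h=\frac1{G\log G}+O(G^{-2}),\qquad F_G=\frac1{G\log G}+\frac1{G\log^2G}+O(G^{-3/2}),
\]
so~\eqref{hG} and~\eqref{LF} give $LF\le-c/(RG\log^2G)$. In both cases $LF\le-R^{-3}$.

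It remains to control $x-y$. We have $L|x-y|^2\le1-2\kappa|x-y|$. As in Lemma~\ref{l:drift}, $W_1=e^{a|x-y|}$ satisfies $LW_1\le C-cW_1$ for small $a$. The function $\chi=(R_0^2+R^2)^{-2}$ has relative jumps $O(1/R_0)$, so for a large fixed $R_0$ we get $L(\chi W_1)\le\chi(C-cW_1)$. Set $F=0$ for small $R$, and let $f=F+\chi W_1$. Then $f\to\infty$ as $|x|\to\infty$. For large $R$ we have $Lf\le-R^{-3}+CR^{-4}\le0$. For bounded $R$ we have $Lf\le0$ once $|x-y|$ is large. Theorem~\ref{t:foster} applies.
\end{proof}

\begin{lm}\label{l:35}
If $k=3$ and $r\ge5$, the shape is transient under every policy.
\end{lm}

\begin{proof}
Now $\dim\V-\dim\V_0\ge2$, so the interior of $\K$ contains linearly independent unit vectors $\xi_1,\xi_2\perp\V_0$. Let $w$ be the projection of $x$ on their span, and $z$ its projection on $\V_0$. Put $R=|w+z|$, $w_i=\ip{\xi_i}x$ and $\beta_i=\ip{\xi_i}\beta\asymp|\beta|$.

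We shall construct a continuous function $U>0$ of $(w,z)$, defined for large $R$, such that $U\to0$ as $R\to\infty$ and $LU\le0$. This suffices. Indeed, by optional stopping, from a state with large enough $R$ the chain has a positive probability of never hitting $0$. Such states are accessible from $0$, because the policy has no influence on $z$.

We use two small constants, first $\delta<0.4$ and then $\gamma=\gamma(\delta)$. In this proof $c,C,c_0$ do not depend on them. The symbols $O$ and $o$ may depend on them, refer to $R\to\infty$, and are uniform in $b\in D$.

\smallskip
\emph{Step 1: the function $h$.} Let
\[
q=|z|^2+\gamma R,\quad R_i=\sqrt{w_i^2+q},\quad s_i=R_i+w_i,\quad\sigma=s_1+s_2,\quad h=\log\sigma,
\]
\[
m=\min(R_1,R_2),\qquad Q=\frac1{2\sigma}\Bigl(\frac1{R_1}+\frac1{R_2}\Bigr),\qquad J=\sum_{i=1,2}\frac{s_i\beta_i}{\sigma R_i}.
\]
We have $\max(R_1,R_2)\asymp R$ and $q+s_i^2=2s_iR_i$. Consequently
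\[
c\gamma\le\sigma\le CR,\qquad cR^{-2}\le Q\le1/q,\qquad J\ge c|\beta|/R.
\]
Since $\nabla s_i=(s_i\xi_i+\frac12\nabla q)/R_i$ and $|\nabla q|=O(\sqrt q)$, we have $|\nabla s_i|=O(\sqrt{s_i/R_i})$. Also $|\nabla^js_i|=O(R_i^{1-j})$ for $j=2,3$. So the logarithms of $q,R_i,s_i,\sigma,Q$ have gradients $O(q^{-1/2})=O(R^{-1/2})$. From these bounds and $\nabla h=\sum_is_i\xi_i/(\sigma R_i)+Q\nabla q$ we obtain
\begin{equation}\label{der}
\begin{gathered}
|\nabla h|_*^2+|\nabla^2h|_*=O(Q),\qquad|\nabla^3h|_*=O(QR^{-1/2}),\\
|\beta|\,|\nabla'h|=O(J+Q),\qquad|\beta|\,|\nabla\nabla'h|=O\bigl((J+Q)R^{-1/2}\bigr).
\end{gathered}
\end{equation}
The component of $\nabla h$ in $\V_0$ shows that $|\nabla h|\ge2Q|z|$.

Regard $h$ as a function of $(w,q)$, and let $\Delta^\circ=\Delta_w+4\partial_q+4q\partial_q^2$. Then $h_q=Q$ and $Q^2\le-h_{qq}\le CQ/q$. Direct differentiation gives
\[
\Delta^\circ s_i=\frac2{R_i},\qquad|\nabla_w\sigma|^2+4q\sigma_q^2=\sum_{i,j}\frac{s_is_j\ip{\xi_i}{\xi_j}+q}{R_iR_j}.
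\]
Using $q+s_i^2=2s_iR_i$ and the linear independence of $\xi_1,\xi_2$, we find
\[
\Delta^\circ h=\frac{|s_1\xi_1-s_2\xi_2|^2}{R_1R_2\sigma^2}\ge\frac c{mR}.
\]
Since $|\nabla q|^2=4q-4\gamma R+O(\sqrt q)$, $\Delta q=4+O(1/R)$ and $|\nabla'q|\le1$, the chain rule gives
\[
\Delta h\ge\Delta^\circ h+4\gamma RQ^2-O(QR^{-1/2}).
\]
Since $\beta\perp\V_0$,
\[
\ip{\nabla h}\beta\ge J-\gamma Q|\beta|\ge J-\frac{\gamma RQ^2}n-\frac{n\gamma|\beta|^2}{4R}.
\]
The last term is at most $\delta J/2$ if $\gamma$ is small. Thus, for some $c_0>0$,
\begin{equation}\label{Ah}
\A h\ge\Bigl(1-\frac\delta2\Bigr)J+\frac{3c_0}{mR}+\frac{\gamma RQ^2}n-O(QR^{-1/2}).
\end{equation}

\smallskip
\emph{Step 2: error terms.} Let $\Theta=\dfrac1{mR}+\dfrac{qQ^2}{\log R}$. We claim that
\begin{equation}\label{err}
QR^{-1/2}=o(\Theta)\ \text{ always},\qquad R^{-2}=o(\Theta)\ \text{ if }\sigma\le CR^{1-\delta}.
\end{equation}
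Suppose that $w_1,w_2\le0$. Then $s_i\le q/R_i$, so $qQ\ge\frac12$ and $\Theta\ge Q/(2\log R)$. As $Q\ge c/(R\sigma)$, both claims follow. Suppose instead that some $w_i>0$. Then $m\le\sigma$, which gives the second claim. If $\sigma\ge R^{0.6}$, then $QR^{-1/2}\le R^{-0.1}/(mR)$. If $\sigma<R^{0.6}$, then $qQ\ge\gamma R/(2\sigma^2)\ge\frac\gamma2R^{-0.2}$. The first claim follows in both cases.

\smallskip
\emph{Step 3: the function $G$.} Let $N=(1/|w_1|+1/|w_2|)^{-1}$ on the quadrant $\{w_1,w_2<0\}$, and $N=0$ elsewhere. On the quadrant,
\[
J_0:=-\ip{\nabla\log N}\beta=N\sum_i\frac{\beta_i}{w_i^2}\ge\frac{c|\beta|}N .
\]
Fix $\eta>0$, independent of $\delta$ and $\gamma$, such that $J_0\ge|\beta|/R$ whenever $0<N\le2\eta R$. Fix a smooth convex function $\chi$ with $\chi(u)=1$ for $u\le\frac12$ and $\chi(u)=u$ for $u\ge2$. Define
\[
G=\log\Bigl(\eta R\,\chi\Bigl(\frac N{\eta R}\Bigr)\Bigr).
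\]
The function $e^G$ is smooth, positive and homogeneous of degree one on $\{R>0\}$. Hence $G=\log R+O(1)$ and $|\nabla^jG|\le CR^{-j}$ for $j=1,2,3$. So $G$ also satisfies~\eqref{der}, and
\begin{equation}\label{AG}
|\A G|\le C\Bigl(J+\frac1{mR}\Bigr).
\end{equation}
We have $0\le u\chi'(u)\le\chi(u)$ for $u\ge0$. So on the quadrant $\nabla G$ is a convex combination of $\nabla\log N$ and $\nabla\log R$, and it equals the former when $N\ge2\eta R$. Therefore $\ip{\nabla G}\beta\ge-J_0$ on the quadrant. We claim that
\begin{equation}\label{GJ}
\ip{\nabla G}\beta\ge-(1+o(1))J\qquad\text{if }\sigma\le CR^{1-\delta}.
\end{equation}
It suffices to check this along sequences on which $m/R$ is either bounded below or tends to $0$. In the first case $w_i=s_i-R_i\sim-R_i$ and $s_i\sim q/(2|w_i|)$, so $J=(1+o(1))J_0$. In the second case, say $m=R_1$. Then $w_2<0$ and $s_2\le q/R_2\le2s_1R_1/R_2=o(s_1)$. So $J\ge c|\beta|/m$, while $|\ip{\nabla G}\beta|\le C|\beta|/R$. This proves~\eqref{GJ}.

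\smallskip
\emph{Step 4: the function $U$.} Put $u=h/G$, so that $-o(1)\le u\le1+o(1)$, and define
\[
U=G^{-\delta}\Bigl(\frac{1-\delta}\delta-u-\delta u^2\Bigr).
\]
For small $\delta$ it is positive and tends to $0$. As a function of $(h,G)$ it satisfies
\[
U_h=-G^{-1-\delta}(1+2\delta u),\qquad U_{hh}=-2\delta G^{-2-\delta},\qquad U_G=-G^{-1-\delta}\omega(u),
\]
where $\omega(u)=1-\delta-(1+\delta)u-\delta(2+\delta)u^2$. Its derivatives of order $j$ are $O(G^{-j-\delta})$. By~\eqref{taylor} and~\eqref{der},
\[
G^{1+\delta}(L-\A)U=O\bigl((J+Q)R^{-1/2}\bigr).
\]
Apply the chain rule to $\A U$, and use half of the $U_{hh}$ term to absorb the $U_{hG}$ term. This gives
\[
-G^{1+\delta}\A U\ge(1+2\delta u)\A h+\omega(u)\A G+\frac{\delta|\nabla h|^2}{2nG}-O\Bigl(\frac1{GR^2}\Bigr).
\]
Now use~\eqref{Ah}, the first part of~\eqref{err}, and $\gamma RQ^2+|\nabla h|^2\ge qQ^2$. For some $c_1=c_1(\delta)>0$ and large $R$,
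\begin{equation}\label{final}
-G^{1+\delta}LU\ge\Bigl(1-\frac\delta2-o(1)\Bigr)J+\frac{c_0}{mR}+c_1\Theta+\omega(u)\A G .
\end{equation}
On the range of $u$ the function $\omega$ decreases, with $\omega(0)=1-\delta$, $\omega(1-\delta)<0$ and $\omega(1)=-4\delta-\delta^2$.

If $\omega(u)\le0$, then $|\omega(u)|\le5\delta$. By~\eqref{AG}, the right side of~\eqref{final} is then positive, provided $\delta$ was chosen small enough. If $\omega(u)>0$, then $u<1-\delta$, so $\sigma\le CR^{1-\delta}$. By~\eqref{GJ} and the second part of~\eqref{err},
\[
\omega(u)\A G\ge-(1-\delta+o(1))J-o(\Theta),
\]
and the right side of~\eqref{final} is positive again. Hence $LU\le0$ for large $R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:gen}]
If~\eqref{lin} has no non-negative solution, every policy is transient by~\cite[Corollary~3.1]{MSV}. If $k\ge4$, then under every policy the projection of $\tilde X^e$ on $\V_0$ is a genuinely $(k-1)$-dimensional random walk, so it is transient. The case $k=3$, $r\ge5$ is Lemma~\ref{l:35}. If $r\le3$, JSQ is recurrent by Theorem~\ref{t:jsq}. In the remaining cases $n\ge r\ge4$, and Lemma~\ref{l:k2} or Lemma~\ref{l:34} applies.
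\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:loc}]
For $r\le3$ use JSQ. Suppose next that $r\ge4$ and $S_1$ contains all the nodes. Split the other streams according to $\alpha$. The drifts obtained by routing only the first stream form a polytope that contains $0$ and has non-empty interior in $\HH$. The proof of Lemma~\ref{l:k2} applies with this polytope in place of $D$ and a smaller $\kappa$, and the resulting policy is local.

By Theorem~\ref{t:gen}, the last assertion needs a proof only for $k=3$, $r=4$. Under a local policy the shape of each component, observed at the arrivals to that component, is a Markov chain independent of the numbers of arrivals to the components. Let $u_j$ be the probability that the chain of the component with two blocks, started at $0$, is at $0$ after $j$ steps.

The vector $\xi$ of Lemma~\ref{l:34} is supported on this component. An item arriving at $S_i$ changes $\ip\xi{\tilde X}$ by at least the value of $\xi$ on $S_i^0$. So $\ip\xi{\tilde X}$ dominates a non-degenerate random walk with bounded steps, which has mean zero by~\eqref{lin}. Such a walk stays positive for $m$ steps with probability at least $cm^{-1/2}$. By the strong Markov property, $\sum_{j\le m}u_j\le C\sqrt m$.

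The whole shape can be at $0$ only after $nj$ arrivals, and only if each of the three components has received exactly $j$ items per node. This has probability $O(1/j)$. If the component with two blocks has $n'$ nodes, the expected number of returns to $0$ is therefore at most $C\sum_{j\ge1}u_{n'j}/j$, which is finite.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BF} N.~Bansal, O.~Feldheim. The power of two choices in graphical allocation. arXiv:2106.06051.

\bibitem{DM} A.L.~Dulmage, N.S.~Mendelsohn. Coverings of bipartite graphs. \emph{Canad. J. Math.} 10 (1958), 517--534.

\bibitem{FMM} G.~Fayolle, V.A.~Malyshev, M.V.~Menshikov. \emph{Topics in the Constructive Theory of Countable Markov Chains}. Cambridge University Press, 1995.

\bibitem{H} A.J.~Hoffman. On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards} 49 (1952), 263--265.

\bibitem{HM} D.~Hurtado-Lange, S.T.~Maguluri. Heavy-traffic analysis of queueing systems with no complete resource pooling. arXiv:1904.10096.

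\bibitem{MMV} I.M.~MacPhee, M.V.~Menshikov, M.~Vachkovskaia. Dynamics of the supermarket model. arXiv:1002.4570.

\bibitem{MPW} M.~Menshikov, S.~Popov, A.~Wade. \emph{Non-homogeneous Random Walks}. Cambridge University Press, 2017.

\bibitem{MSV} M.V.~Menshikov, V.V.~Sisko, M.~Vachkovskaia. Introduction to shape stability for a storage model. \emph{Methodol. Comput. Appl. Probab.} 15 (2013), 125--146. arXiv:0709.0121.

\bibitem{O} O.~Okechukwu. Sharper bounds for graphical two-choice allocation. arXiv:2611.01369.

\bibitem{PTW} Y.~Peres, K.~Talwar, U.~Wieder. Graphical balanced allocations and the $(1+\beta)$-choice process. \emph{Random Structures Algorithms} 47 (2015), 760--775.

\bibitem{Po} S.~Popov. Recurrence and transience of open Jackson networks with balanced nodes. arXiv:2609.31183.

\bibitem{T} H.~Tanaka. Stochastic differential equations with reflecting boundary condition in convex regions. \emph{Hiroshima Math. J.} 9 (1979), 163--177.

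\bibitem{VM} S.M.~Varma, S.T.~Maguluri. Transportation polytope and its applications in parallel server systems. arXiv:2108.13167.

\end{thebibliography}

\end{document}
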